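# Convexity under matrix inversion of linear matrix inequalities arising in fixed order output feedback design

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fixed order output feedback design leads to two linear matrix inequalities (LMIs) in positive definite $n\times n$ matrices $X$ and $Y$, coupled by $XY=I$. Fu and Luo proved that this problem is NP-hard. We ask when a feasible LMI in $Y$ is a convex constraint on $X=Y^{-1}$. For LMIs of size at most $n$ with $n\ge5$, and for LMIs of Kalman–Yakubovich–Popov form with $n\geq 3$, this happens if and only if the solution set is closed downward or a certain inertia bound is attained. For LMIs of any size and form with $n\ge3$, attainment of the same bound by the nonredundant factors of the determinant characterizes rigid convexity of the inverted set. It is therefore necessary for that set to have an LMI description, which gives a converse to the dualization lemma. Finally, every fixed rational LMI whose inverted set is nonconvex makes a block diagonal version of the problem NP-hard.

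*Keywords:* Output feedback control; Linear matrix inequality; Dualization lemma; Hyperbolic polynomial; Computational complexity

## 1. Main results

Let $\mathbb R_s^n$ be the space of real symmetric $n\times n$ matrices. Fu and Luo [6] proved that it is NP-hard to find positive definite $X,Y$ with

$$L_1(X)<0,\qquad L_2(Y)<0,\qquad XY=I, \tag{1}$$

where $L_1,L_2$ are affine maps of $\mathbb R_s^n$ into itself. For an affine map $L:\mathbb R_s^n\to\mathbb R_s^m$, put

$$\mathcal C=\{Y>0: L(Y)<0\},\qquad \mathcal D=\{Y^{-1}:Y\in\mathcal C\}.$$

We assume throughout that $\mathcal C\neq\emptyset$, and we study the following question: *For which $L$ is $\mathcal D$ convex?* These are exactly the choices of $L_2$ for which eliminating $Y$ from (1) leaves a convex problem, whatever $L_1$ is.

Several sufficient conditions are known. Lyapunov and bounded real inequalities turn into inequalities of the same kind under inversion, and the dualization lemma [19] is the general form of this fact. Ando's concavity theorem [2] covers $\Phi(Y)<Y$ for positive linear maps $\Phi$. Related invariance properties hold for convex invertible cones [5] and for polynomials that are stable with respect to the whole positive definite cone [4].

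The necessary conditions that we know of concern other settings. Jensen [15] characterized the linear spaces of symmetric matrices that are closed under inversion. Helton and McCullough [12] treated rational inequalities that are convex in all matrix dimensions at once. Lee [16] characterized the linear gain structures convexified by the substitution $(K,P)\mapsto(KP,P)$. Static output feedback is now itself known to be NP-hard [1, 17], but this does not tell us which individual constraints are convex.

Write $F(Y):=-L(Y)=F_0+T(Y)$ with $T$ linear. Let $\pi(M)$ be the number of positive eigenvalues of $M$, and define

$$a=\max_{h\in\mathbb R^n}\pi\big(T(hh^{\mathrm T})\big),\qquad b=\pi(F_0).$$

Every $Y\in\mathcal C$ is a sum of $n$ matrices $hh^{\mathrm T}$, and $\pi$ is subadditive. Hence

$$m\le na+b. \tag{2}$$

We call $L$ *balanced* if equality holds. We call $\mathcal C$ a *lower set* if $Y\in\mathcal C$ and $0<Y'\le Y$ imply $Y'\in\mathcal C$. In that case the coupling in (1) can be relaxed to $Y\ge X^{-1}$ without loss.

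**Theorem 1.** *If $\mathcal C$ is a lower set or $L$ is balanced, then $\mathcal D$ is convex. The converse holds in each of the following cases:*

(i) *$m\le n$ and $n\ge5$;*

(ii) *$n\ge3$, $m$ is arbitrary, and $L(Y)=L(0)+P^{\mathrm T}YQ+Q^{\mathrm T}YP$ for some $P,Q\in\mathbb R^{n\times m}$.*

Case (i) includes the maps in (1). Apart from lower sets, such a map gives a convex constraint precisely when $L(0)\ge0$ and its linear part takes each $hh^{\mathrm T}$ to a matrix with at most one negative eigenvalue. Case (ii) is the Kalman–Yakubovich–Popov form.

Some restriction on $L$ is needed. A small Euclidean ball around $I$ has a convex inverse, although it is not a lower set and its usual LMI is not balanced. We can remove the restriction by strengthening convexity.

An open set is *rigidly convex* if it is a connected component of $\{q\ne0\}$ for a real polynomial $q$ that has only real zeros on each real line meeting the set. Such sets are convex, and the solution set of any strict LMI is one [8, 13]. Let

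$$\Delta(y_0,Y)=\det\big(y_0F_0+T(Y)\big).$$

A real irreducible factor $f$ of $\Delta$ is *essential* if $f(1,\cdot)$ vanishes on a subset of $\partial\mathcal C\cap\{Y>0\}$ of codimension one in $\mathbb R_s^n$. The other factors are redundant. Fix $E\in\mathcal C$. For any real factor $f$, let $\pi_f(z)$ be the number of positive roots of $t\mapsto f(t(1,E)-z)$, with multiplicity, and put

$$a_f=\max_h\pi_f(0,hh^{\mathrm T}),\qquad b_f=\pi_f(1,0).$$

These numbers do not depend on $E$, and $(a_\Delta,b_\Delta)=(a,b)$.

**Theorem 2.** *Let $n\ge3$, let $m$ be arbitrary, and let $p$ be the product of the essential factors of $\Delta$. Then $\mathcal D$ is rigidly convex if and only if*

$$\deg p=na_p+b_p.$$

*Every balanced $L$ has a rigidly convex $\mathcal D$. Conversely, if $\mathcal D$ is rigidly convex and every irreducible factor of $\Delta$ other than $y_0$ and $\det Y$ is essential, then $L$ is balanced.*

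The dualization lemma assumes that a subspace is as large as the inertia of a multiplier permits. Balance is a dimension count of the same kind. Theorem 2 shows that, once redundant factors are discarded, this count is necessary for $\mathcal D$ to be the solution set of an LMI of any size. When $L$ is balanced, the proof also supplies a polynomial $q$, and hence a self-concordant barrier $-\log|q|$ for $\mathcal D$ [10].

The converse statements fail for $n=2$. There $Y^{-1}$ is a positive multiple of a linear function of $Y$, so that $L(Y)=Y_{12}$ is a counterexample.

The last result says that every nonconvex case is a source of hardness.

**Theorem 3.** *Fix $L$ with rational coefficients. Consider the problem of deciding, for given $k$ and a given rational affine map $L_1$, whether there are positive definite $X_i,Y_i$ with*

$$L_1(X_1,\dots,X_k)<0,\qquad L(Y_i)<0,\qquad X_iY_i=I,\qquad i=1,\dots,k.$$

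*If $\mathcal D$ is convex, the feasible tuples $(X_1,\dots,X_k)$ form a convex set. Otherwise the problem is NP-hard.*

## 2. Output feedback control vs. convexity of the inverted constraint

Let $U_\perp$ be a matrix whose columns form a basis of the null space of $U$. By [7, 14], the plant $\dot x=Ax+Bu$, $y=Cx$ has a static stabilizer exactly when (1) is solvable with

$$L_1(X)=C_\perp^{\mathrm T}(A^{\mathrm T}X+XA)C_\perp,\qquad L_2(Y)=(B^{\mathrm T})_\perp^{\mathrm T}(AY+YA^{\mathrm T})(B^{\mathrm T})_\perp. \tag{3}$$

Controllers of fixed order are handled by augmenting the plant, and $n$ is then the closed-loop order. The inequalities (3) and their $H_\infty$ versions all fall under Theorem 1(ii).

**Corollary 4.** *Let $n\ge3$ and $0<\operatorname{rank}B<n$. If the inequality $L_2(Y)<0$ in (3) holds for some but not all $Y>0$, then it is a nonconvex constraint on $X=Y^{-1}$.*

Indeed, $b=0$ and $0<m<n$, so $L_2$ is not balanced. Also, $\mathcal C$ is a cone, so it is a lower set only if it contains every $Y>0$.

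For static $H_\infty$ control of $\dot x=Ax+B_1w+B_2u$, $z=C_1x+D_{12}u$, with $D_{12}^{\mathrm T}[C_1\ \ D_{12}]=[0\ \ I]$, the constraint on $Y$ is equivalent to

$$\begin{bmatrix}AY+YA^{\mathrm T}+B_1B_1^{\mathrm T}-B_2B_2^{\mathrm T}&YC_1^{\mathrm T}\\ C_1Y&-I\end{bmatrix}<0. \tag{4}$$

**Corollary 5.** *Let $n\ge3$, and suppose that the positive definite solutions of (4) form a nonempty set that is not a lower set. Then (4) is convex in $X=Y^{-1}$ if and only if $B_1B_1^{\mathrm T}\ge B_2B_2^{\mathrm T}$.*

Here $a=1$, since $a=0$ would give a lower set. The number $b$ is $m-n$ plus the number of negative eigenvalues of $B_1B_1^{\mathrm T}-B_2B_2^{\mathrm T}$.

## 3. Proof of Theorem 1

The set $\mathcal D$ is convex exactly when $\mathcal C$ is closed under weighted harmonic means. A harmonic mean lies below the corresponding arithmetic mean, so lower sets have this property. We next treat balanced maps, and then prove the converse.

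### *3.1. Three lemmas*

**Lemma 6.** *If $L$ is balanced, then $\mathcal D$ is convex.*

**Proof.** Any two members of $\mathcal C$ can be written as $\sum_{i=1}^ny_ih_ih_i^{\mathrm T}$ with a common basis $h_1,\dots,h_n$. Put $F_i=T(h_ih_i^{\mathrm T})$ and $y_0=1$. Write $F_i=U_i^{\mathrm T}U_i-V_i^{\mathrm T}V_i$, where $U_0$ has $b$ rows and each other $U_i$ has $a$ rows. Stacking these matrices gives

$$\sum_{i=0}^ny_iF_i=U^{\mathrm T}\Lambda U-V^{\mathrm T}\Lambda'V,$$

where $\Lambda,\Lambda'$ are diagonal with entries among the $y_i$. Balance makes $U$ square, and feasibility makes it invertible. Let $G=VU^{-1}$. For positive $y_i$, Schur complements show that the sum is positive definite if and only if $(\Lambda')^{-1}-G\Lambda^{-1}G^{\mathrm T}>0$. This is an LMI in the numbers $1/y_i$, which are linear coordinates of $Y^{-1}$. Hence $\mathcal D$ contains the segment joining the two inverses. □

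**Lemma 7.** *Let $n\ge3$. If $\mathcal D$ is convex and $\mathcal C$ is not a lower set, then every symmetric $Y$ with $L(Y)<0$ is positive definite. In particular, $T$ is injective.*

**Proof.** Let $\mathcal R$ be the recession cone of the open convex set $\mathcal D$. It is a convex cone of positive semidefinite matrices, and it contains every limit of $\varepsilon_jX_j$ with $X_j\in\mathcal D$ and $\varepsilon_j\downarrow0$. We first observe that, for a subspace $U$,

$$U\text{ is the kernel of a matrix in }\overline{\mathcal C}\iff U\text{ is the range of a matrix in }\mathcal R. \tag{5}$$

To see this, use blocks corresponding to $U^\perp\oplus U$. If $Y'\in\overline{\mathcal C}$ has kernel $U$ and $Y\in\mathcal C$, then $\varepsilon((1-\varepsilon)Y'+\varepsilon Y)^{-1}\to0\oplus Y_{22}^{-1}$. If $Z\in\mathcal R$ has range $U$ and $X\in\mathcal D$, then $(X+tZ)^{-1}\to X_{11}^{-1}\oplus0$ as $t\to\infty$.

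Suppose that some solution of $L(Y)<0$ is not positive definite. Joining it to a point of $\mathcal C$ gives a singular positive semidefinite solution. After a small perturbation, its kernel is a line $\mathbb Rk_0$. Small rotations of this matrix still lie in $\overline{\mathcal C}$. By (5), $kk^{\mathrm T}\in\mathcal R$ for all $k$ in an open set $O$ of nonzero vectors containing $k_0$.

Let $O'$ be the set of $h\ne0$ for which $h^\perp$ meets $O$. It is open and contains $k_0^\perp\setminus\{0\}$. For $h\in O'$, the set $h^\perp\cap O$ spans $h^\perp$, so $h^\perp$ is the range of a matrix in $\mathcal R$. By (5), a positive multiple of $hh^{\mathrm T}$ lies in $\overline{\mathcal C}$.

Now take any $k\ne0$. Since $n\ge3$, we have $k^\perp\cap k_0^\perp\ne\{0\}$. Thus $O'$ meets $k^\perp$, and so contains a basis of $k^\perp$. Averaging the corresponding rank one matrices gives a member of $\overline{\mathcal C}$ with kernel $\mathbb Rk$. Hence $kk^{\mathrm T}\in\mathcal R$ for every $k$. So $\mathcal R$ is the whole positive semidefinite cone and $\mathcal C$ is a lower set, a contradiction.

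Finally, the positive definite cone contains no line, so $T$ is injective. □

We write $T^*$ for the adjoint of $T$ in the trace inner product.

**Lemma 8.** *Let $n\ge5$ and let $T$ be a linear bijection of $\mathbb R_s^n$. Suppose that $\mathcal K=\{Y:T(Y)>0\}$ consists of positive definite matrices and has a convex inverse. Then $\pi(T^*(vv^{\mathrm T}))\le1$ for every $v$.*

**Proof.** Fix $v\ne0$ and put

$$N=T^*(vv^{\mathrm T}),\qquad W=\{H:T(H)v=0\}.$$

The space $W$ has codimension $n$, and $\operatorname{tr}NH=0$ on $W$. Let $W^+$ be the open subset of $W$ on which $T(H)$ is positive definite on $v^\perp$. It lies in $\overline{\mathcal K}$.

Suppose first that $Yk=0$ for some $Y\in W^+$ and $k\ne0$. For $H\in W$ and small $t$ we have $Y\pm tH\ge0$, which forces $Hk=0$. Comparing dimensions gives $W=\{H:Hk=0\}$. The form $N$ then vanishes on $k^\perp$, so $\pi(N)\le1$.

We may therefore assume that every $Y\in W^+$ is positive definite. For $H\in W$ and small $t$, the harmonic mean of $Y+tH$ and $Y-tH$ is $Y-t^2HY^{-1}H$. It belongs to $\overline{\mathcal K}$. Consequently,

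$$\Gamma(H):=\operatorname{tr}(NHY^{-1}H)\le0\qquad\text{for all }H\in W. \tag{6}$$

Choose coordinates in which $Y=I$ and $N=\operatorname{diag}(\nu_1,\dots,\nu_n)$ with $\nu_1\ge\dots\ge\nu_n$. Then $\sum\nu_i=0$ and

$$\Gamma(H)=\sum_i\nu_iH_{ii}^2+\sum_{i<j}(\nu_i+\nu_j)H_{ij}^2 .$$

Let $\kappa$ be the number of pairs $i\le j$ with $\nu_i+\nu_j>0$. By (6), $\kappa\le n$.

Assume that $\ell:=\pi(N)\ge2$, and let $r$ be the number of $j$ with $\nu_j\le-\nu_1$. The zero trace gives $r\le\ell$. If $r<\ell$, we count the pairs of positive eigenvalues and the pairs $(1,j)$ to get

$$\kappa\ge\tfrac12\ell(\ell+1)+(n-\ell-r)\ge n+\tfrac12(\ell-1)(\ell-2).$$

Thus $\ell=2$, $r=1$, and no further pairs exist. But $\nu_3+\dots+\nu_{n-1}\ge-\nu_2$, and this sum has at least two terms. Hence $\nu_2+\nu_3>0$, which gives a further pair.

It follows that $r=\ell$. The spectrum then consists of $\ell$ copies each of $\nu_1$ and $-\nu_1$, together with zeros, and

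$$\kappa-n=\tfrac12\ell(\ell-3)+(\ell-1)(n-2\ell).$$

For $n\ge5$ this is nonnegative, so $\kappa=n$. In particular, for every $Y\in W^+$ the positive eigenvalues of $NY$ are all equal.

Since $\kappa=n$, the space $W$ is complementary to the coordinate subspace on which $\Gamma$ is positive definite. The matrix $H_0=e_1e_n^{\mathrm T}+e_ne_1^{\mathrm T}$ lies in the radical of $\Gamma$. If $H_0=H+H'$ is its decomposition, with $H\in W$, then $\Gamma(H')=\Gamma(H)\le0$. So $H'=0$ and $H_0\in W$. For small $t\ne0$ we thus have $I+tH_0\in W^+$. Yet $N(I+tH_0)$ has the two distinct positive eigenvalues $\nu_1$ and $\nu_1\sqrt{1-t^2}$, a contradiction. □

### *3.2. Case (i)*

Let $\mathcal D$ be convex, and suppose that $\mathcal C$ is not a lower set. By Lemma 7, $m=n$, the map $T$ is bijective, and $\mathcal C=Y_0+\mathcal K$. Here $F(Y_0)=0$ and $\mathcal K=\{Y:T(Y)>0\}$. The open cone $\mathcal K$ consists of recession directions of $\mathcal C$, so its members are positive definite.

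Moving to infinity in such a direction shows that $0\in\overline{\mathcal D}$. By convexity, $t\mathcal C\subset\mathcal C$ for $t\ge1$. Hence $T\ge0$ on $\overline{\mathcal C}$, and $F_0=-T(Y_0)\le0$. This proves $b=0$. It also shows that $\mathcal K=\bigcup_{t>0}t\mathcal C$, so the inverse of $\mathcal K$ is the convex cone generated by $\mathcal D$. Lemma 8 now gives $\pi(T^*(vv^{\mathrm T}))\le1$ for all $v$.

We apply the same reasoning to the adjoint. The bijection $T^{-1}$ preserves positive semidefiniteness, and hence so does $(T^*)^{-1}$. Therefore the nonempty open cone $\{Z:T^*(Z)>0\}$ consists of positive definite matrices. By the previous paragraph and (2), the LMI $T^*(Z)>0$ is balanced. By Lemma 6, this cone has a convex inverse. Lemma 8, applied to $T^*$, gives $a\le1$. Thus $L$ is balanced.

### *3.3. Case (ii)*

Again let $\mathcal D$ be convex and $\mathcal C$ not a lower set. Since $T$ is injective, $P$ has rank $n$. After a congruence, $P=[I\ \ 0]$. The lower right block of $L$ is then constant and negative definite. By a Schur complement, $L(Y)<0$ is equivalent to

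$$R(Y):=A^{\mathrm T}Y+YA+YBY+S<0$$

for some $A$, some $B\ge0$ and some symmetric $S$. We have $a\le1$ and $b=m-n+\pi(-S)$. It therefore suffices to prove $S\ge0$.

The pair $(A,B)$ is stabilizable. Otherwise there is $z\ne0$ with $A^{\mathrm T}z=\lambda z$, $Bz=0$ and $\operatorname{Re}\lambda\ge0$. For $H=\operatorname{Re}(zz^*)$ we would have $R(Y-tH)\le R(Y)$ for all $t\ge0$, contrary to Lemma 7.

Stabilizability, $B\ge0$ and solvability of $R(Y)<0$ imply that $R(Y_0)=0$ for a symmetric $Y_0$ such that $A_0=A+BY_0$ is Hurwitz [21, Ch. 13]. For $M\ge0$, let $Z=Z(M)\ge0$ solve

$$A_0Z+ZA_0^{\mathrm T}+B+M=0 .$$

If $Z>0$, then $R(Y_0+Z^{-1})=-Z^{-1}MZ^{-1}$. Taking $M=tI$ with $t\to\infty$ and using Lemma 7, we find $Y_0\ge0$. If $A_0=-\alpha I$ for a scalar $\alpha>0$, then $S=R(0)=2\alpha Y_0+Y_0BY_0\ge0$, and we are done.

Otherwise, a dense set of unit vectors $s$ are not eigenvectors of $A_0^{\mathrm T}$. Take such an $s$ and put $M=I-ss^{\mathrm T}$. The kernel of $Z$ is $A_0^{\mathrm T}$-invariant and contained in $\mathbb Rs$, so $Z>0$. Let $Y=Y_0+Z^{-1}$ and $X=Y^{-1}$.

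The set $\mathcal D$ is defined within the positive definite cone by

$$\tilde R(X):=AX+XA^{\mathrm T}+B+XSX<0 .$$

At our point, $\tilde R(X)=XR(Y)X$ is negative semidefinite, with kernel spanned by $u=YZs$. Put $K=A+XS$ and $w=K^{\mathrm T}u$. From $R(Y)Zs=0$ we obtain

$$w=(A^{\mathrm T}Y+S)Zs=-Y(A_0Z+B)s=YZA_0^{\mathrm T}s .$$

In particular, $u$ and $w$ are linearly independent.

Suppose that $z^{\mathrm T}w=0$ and $z^{\mathrm T}Sz<0$. There is a symmetric $H$ with $Hu=z$ and $Hw=-Kz$, because the compatibility condition $w^{\mathrm T}z=-u^{\mathrm T}Kz$ holds. In the expansion

$$\tilde R(X+tH)=\tilde R(X)+t(KH+HK^{\mathrm T})+t^2HSH,$$

the first two terms annihilate $u$. The Schur complement in the direction $u$ is thus $t^2z^{\mathrm T}Sz+O(t^4)$. So $X\pm tH\in\mathcal D$ for small $t\ne0$, although $X\notin\mathcal D$. This contradicts convexity, and so $S\ge0$ on $w^\perp$.

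Finally,

$$w(s)=\big(I+Y_0Z(I-ss^{\mathrm T})\big)A_0^{\mathrm T}s$$

is continuous, odd and nonzero on the whole unit sphere, where $Z(\cdot)$ is the map defined above. By continuity, $S\ge0$ on every $w(s)^\perp$. For any $z$, the odd function $z^{\mathrm T}w(s)$ has a zero. Hence $S\ge0$, which completes the proof of Theorem 1. □

## 4. Proof of Theorem 2

We first solve the problem for diagonal matrices. We then show that an irreducible polynomial remains irreducible on a generic space of simultaneously diagonal matrices.

### *4.1. Hyperbolic polynomials*

A real homogeneous polynomial $\varphi$ of degree $d$ is *hyperbolic* with respect to $e$ if $\varphi(e)\ne0$ and $t\mapsto\varphi(te-z)$ has only real roots for every real $z$. These roots are the *eigenvalues* of $z$, and $\pi_\varphi(z)$ counts the positive ones. We use the following facts [8, 11, 13].

- The set $\{\pi_\varphi=d\}$ is an open convex cone, and $\varphi$ is hyperbolic with respect to each of its points. The numbers of positive, zero and negative eigenvalues do not depend on the point chosen.
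- The eigenvalues are Lipschitz functions of $z$. The function $\pi_\varphi$ is lower semicontinuous and subadditive.
- A polynomial with $q(X_0)\ne0$ has only real zeros on all real lines through $X_0$ exactly when its homogenization is hyperbolic with respect to $(1,X_0)$.

The polynomial $\Delta$ and its real factors $f$ are hyperbolic with respect to $(1,E)$. Subadditivity gives $\deg f\le na_f+b_f$, as in (2).

Now let $\varphi$ be a polynomial in $y_0,\dots,y_n$ that is hyperbolic with respect to $\mathbf 1=(1,\dots,1)$. Let $e_0,\dots,e_n$ be the unit vectors. Denote by $d_i$ the degree of $\varphi$ in $y_i$, and by $c_i$ the corresponding leading coefficient. Then $d_i$ is the number of nonzero eigenvalues of $e_i$, and $c_i$ has no zero in the cone. Define

$$\varphi^\dagger(x)=x_0^{d_0}\cdots x_n^{d_n}\,\varphi(1/x_0,\dots,1/x_n),\qquad d^\dagger=\deg\varphi^\dagger=\sum_id_i-d .$$

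No variable divides $\varphi^\dagger$.

### *4.2. The diagonal case*

**Lemma 9.** *If $\sum_i\pi_\varphi(e_i)=d$, then $\varphi^\dagger$ is hyperbolic with respect to $\mathbf 1$.*

**Proof.** By continuity, it suffices to consider real $x$ with distinct coordinates and with $\varphi^\dagger(x_i\mathbf 1-x)\ne0$ for all $i$. Let $y(t)$ have coordinates $1/(t-x_i)$. The number $\pi_\varphi(y(t))$ is $0$ near $t=-\infty$ and $d$ near $t=+\infty$.

As $t\to x_i$, we have $(t-x_i)y(t)\to e_i$, so $d_i$ eigenvalues of $y(t)$ become unbounded. Of these, $\pi_\varphi(e_i)$ are positive for $t>x_i$, and $d_i-\pi_\varphi(e_i)$ are positive for $t<x_i$. The polynomial $\mu\mapsto(t-x_i)^{d_i}\varphi(\mu\mathbf 1-y(t))$ converges to a polynomial of degree $d-d_i$ that is nonzero at $\mu=0$. So the remaining eigenvalues have the same nonzero limits from both sides.

The jumps of $\pi_\varphi(y(t))$ at the points $x_i$ therefore total $2d-\sum d_i=d-d^\dagger$. A net increase of $d^\dagger$ must occur elsewhere. A jump of size $k$ requires $k$ vanishing eigenvalues, and so gives a zero of $\varphi(y(t))$ of order at least $k$. Hence all $d^\dagger$ roots of $\varphi^\dagger(t\mathbf 1-x)$ are real. □

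The next lemma rests on the classical fact that a real algebraic curve has at most two complex halves [9].

**Lemma 10.** *Let $\chi(s,t)$ be irreducible over $\mathbb C$ and nonzero at $(1,1)$, $(0,1)$ and $(1,0)$. Suppose that, on every real line through $(1,1)$, both $\chi(s,t)$ and $\chi(1/s,1/t)$ have only real zeros. Then the roots of $\chi(s,1)$ and of $\chi(1,t)$ all have the same sign.*

**Proof.** If $\chi$ involves only one variable, it is linear and there is nothing to prove. Otherwise, normalize $\chi(1,1)=1$. Its restrictions to real lines through $(1,1)$ are real, so $\chi$ is real. Let $\Sigma$ be the compact Riemann surface of $\chi$, and let $\Sigma_{\mathbb R}$ be the fixed set of complex conjugation. Consider the functions

$$u=\frac{t-1}{s-1},\qquad w=\frac{1/t-1}{1/s-1}=\frac st\,u .$$

Neither is constant, since the curve avoids $(1,1)$.

With finitely many exceptions, a point at which $u$ is real has real coordinates, by hypothesis, and lies in $\Sigma_{\mathbb R}$. As $u$ is an open map, there are no exceptions: $u^{-1}(\mathbb R\cup\{\infty\})=\Sigma_{\mathbb R}$. The same holds for $w$. The set $\Sigma\setminus\Sigma_{\mathbb R}$ is connected or consists of two conjugate components. Therefore the nonvanishing, conjugation invariant function $\operatorname{Im}u\operatorname{Im}w$ has a constant sign on it.

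At a point over $(s_0,1)$ we have $u=0$ and $s/t=s_0$. Approaching it with $u$ purely imaginary shows that this constant sign is the sign of $s_0$. At a point over $(1,t_0)$ we have $u=\infty$ and $s/t=1/t_0$, and the same argument applies. □

**Lemma 11.** *Let $\varphi$ be irreducible over $\mathbb C$, with $\varphi(\mathbf 1-e_i)\ne0$ for all $i$. Suppose that $\varphi$ and $\varphi^\dagger$ are hyperbolic with respect to $\mathbf 1$. Then all roots of all the polynomials $\tau\mapsto\varphi(\mathbf 1+(\tau-1)e_i)$ have one sign. If it is positive, then $\sum_i\pi_\varphi(e_i)=d$. If it is negative, the cone of $\varphi$ contains the open positive orthant.*

**Proof.** Choose a small box around $\mathbf 1$ such that each of its points $y$ lies in the cone of $\varphi$, has $1/y$ in the cone of $\varphi^\dagger$, and satisfies $\varphi(y-y_ie_i)\ne0$ for all $i$. Restrict $\varphi$ to a coordinate plane through such a point. After rescaling, Lemma 10 applies to every irreducible factor of the restriction.

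Fix $i$, and let $y'$ denote the other coordinates, ranging over the box. Write

$$\varphi=c_i(y')\prod_{k=1}^{d_i}\big(y_i-\tau_k(y')\big),\qquad \varphi_+=c_i(y')\prod_{\tau_k(y')>0}\big(y_i-\tau_k(y')\big).$$

The roots $\tau_k$ are real and nonzero. Freeze all coordinates except $y_i$ and one other, $y_j$, and factor the resulting polynomial in two variables. By Lemma 10, the roots in $y_i$ of each factor have one sign. By continuity, this sign does not depend on $y_j$. So $\varphi_+$ is the product of the factors with positive roots and of the leading coefficients in $y_i$ of the other factors.

Thus $\varphi_+$ is a polynomial of degree at most $d$ in each variable separately. By Lagrange interpolation, it is a polynomial. If it involves $y_i$, its resultant with $\varphi$ in $y_i$ vanishes. Irreducibility then makes $\varphi$ divide $\varphi_+$, so all $\tau_k$ are positive. Each variable occurring in $\varphi$ therefore has a well-defined sign.

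If $y_i$ and $y_j$ have opposite signs, Lemma 10 shows that no factor on an $(i,j)$-plane involves both variables. Hence $\partial_i\partial_j\log|\varphi|=0$ on the box. If both signs occurred, $\varphi$ would be a product of nonconstant polynomials in two disjoint groups of variables. This proves the first assertion.

At the base point $\mathbf 1$, the nonzero eigenvalues of $e_i$ are $1/(1-\tau_k)$. If all $\tau_k<0$, each $e_i$ lies in the closure of the cone, and so the cone contains the orthant. Suppose instead that all $\tau_k>0$. The corresponding roots for $\varphi^\dagger$ are $1/\tau_k$, and exactly one of $\tau_k$ and $1/\tau_k$ is less than $1$. Hence $\pi_\varphi(e_i)+\pi_{\varphi^\dagger}(e_i)=d_i$, and

$$\sum_i\pi_\varphi(e_i)+\sum_i\pi_{\varphi^\dagger}(e_i)=d+d^\dagger .$$

By subadditivity, the two sums are at least $d$ and $d^\dagger$, respectively. So equality holds in both. □

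### *4.3. Restriction to diagonal matrices*

For an invertible matrix $G$ with columns $h_1,\dots,h_n$, put

$$f_G(y)=f\Big(y_0,\ \sum_{i=1}^ny_ih_ih_i^{\mathrm T}\Big).$$

The following is a statement of Bertini type. It is needed because these subspaces are far from generic.

**Lemma 12.** *Let $n\ge3$. Let $f(y_0,Y)$ be homogeneous, irreducible over $\mathbb C$, and not a multiple of $y_0$ or $\det Y$. For all $G$ in a nonempty Zariski open subset of $GL_n(\mathbb C)$, the polynomial $f_G$ is irreducible, involves each of $y_1,\dots,y_n$, and is nonzero at each $\mathbf 1-e_i$, $0\le i\le n$.*

**Proof.** The last property holds generically because neither $y_0$ nor $\det Y$ divides $f$. In particular, no variable divides a generic $f_G$. Below, all coordinates of $y$ and $y'$ are nonzero.

The variety $V=\{f=0,\ y_0\det Y\ne0\}$ is irreducible of dimension $s=n(n+1)/2$. Consider the pairs $(G,y)$ with $f_G(y)=0$, which map onto $V$. The fiber over $(y_0,G_0G_0^{\mathrm T})$ is parametrized by

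$$G=G_0O\operatorname{diag}(t_i)^{-1},\qquad y_i=t_i^2,\qquad O\in O_n(\mathbb C),\quad t\in(\mathbb C^*)^n.$$

It has dimension $s$. For $i\ge1$ we have $\partial f_G/\partial y_i=h_i^{\mathrm T}Nh_i$, where $N=\nabla_Yf$ is nonzero at a generic point of $V$. When $N\ne0$, this expression does not vanish identically on any component of the fiber. So the pairs at which one of these derivatives vanishes form a set of dimension less than $2s=n^2+n$. For generic $G$, they therefore form a subset of dimension less than $n$ in $\{f_G=0\}$.

It follows that $f_G$ is square-free and that each of its factors involves all of $y_1,\dots,y_n$. Since $n\ge3$, no ratio $y_i/y_j$ with $1\le i<j\le n$ is constant on a component of $\{f_G=0\}$.

Now consider the triples $(G,y,y')$ for which $f_G(y)=f_G(y')=0$ and the ratios $y_i/y_i'$, $1\le i\le n$, are distinct. For generic $G$, such pairs $(y,y')$ are dense in the product of any two components, equal or not. This product has dimension $2n$. Split the triples into two constructible sets, $\mathcal S$ and $\mathcal S'$, according as $y$ and $y'$ do or do not lie on a common component.

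Each triple gives a point $((y_0,Y),(y_0',Y'))$ of $V\times V$. This point determines the columns of $G$ up to order and scale, as the eigenvectors of $Y(Y')^{-1}$. Thus the nonempty fibers have dimension $n$, and $\mathcal S$ and $\mathcal S'$ have disjoint images. As $V\times V$ is irreducible, one of the two sets has dimension less than $2s+n=n^2+2n$. It cannot be $\mathcal S$, whose fiber over a generic $G$ has dimension $2n$. So the generic fiber of $\mathcal S'$ has dimension less than $2n$. This means that $\{f_G=0\}$ has only one component. □

### *4.4. Completion of the proof*

*Sufficiency.* Let $d=\deg p=na_p+b_p$. The redundant factors vanish on a nowhere dense part of $\partial\mathcal C\cap\{Y>0\}$, so $p(1,\cdot)$ vanishes on all of that set. Therefore $\mathcal C$ is a component of $\{p(1,Y)\det Y\ne0\}$. Hence $\mathcal D$ is a component of $\{q\ne0\}$ for the polynomial

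$$q(X)=(\det X)^{d+1}p(1,X^{-1}).$$

Given $X_0\in\mathcal D$ and a symmetric $H$, choose a real $G$ with $G^{\mathrm T}X_0G=I$ and $G^{\mathrm T}HG=\operatorname{diag}(x_1,\dots,x_n)$. The polynomial $\varphi=p_G$ is hyperbolic with respect to $\mathbf 1$, and

$$d\le\sum_i\pi_\varphi(e_i)\le na_p+b_p=d.$$

For nonreal $t$, the number $q(X_0+tH)$ is a nonzero multiple of $\varphi^\dagger(1,1+tx_1,\dots,1+tx_n)$. This is nonzero by Lemma 9. So $\mathcal D$ is rigidly convex. If $L$ is balanced, the same proof applies with $\Delta$ in place of $p$.

*Necessity.* Let $\mathcal D$ be rigidly convex with polynomial $q$, and let $\hat q$ be its homogenization. Let $f$ be an essential factor. Its real zeros have codimension one, so it is irreducible over $\mathbb C$. It is not a multiple of $y_0$ or $\det Y$. Since $q$ vanishes on $\partial\mathcal D$, Zariski density gives

$$f(y_0,Y)=0,\quad y_0\det Y\ne0\quad\Longrightarrow\quad\hat q(1/y_0,Y^{-1})=0 \tag{7}$$

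for all complex $(y_0,Y)$.

Call $G$ *good* if it lies in the open set of Lemma 12. Choose a real good $G_0$ with $G_0G_0^{\mathrm T}\in\mathcal C$, and change coordinates so that $G_0=I$. The good matrices are then dense in $SO(n)$. For each of them, $f_G$ is hyperbolic with respect to $\mathbf 1$. So is $f_G^\dagger$, by (7) and the hyperbolicity of $\hat q$ with respect to $(1,I)$. Lemma 11 therefore assigns a sign to each good $G\in SO(n)$.

We claim that this sign is constant. Let $\mathcal H_+$ and $\mathcal H_-$ be the sets of unit vectors $h$ for which

$$\tau\mapsto f\big(1,I+(\tau-1)hh^{\mathrm T}\big)$$

has a positive root and a negative root, respectively. Both sets are open, since the roots are real. The columns of a good $G\in SO(n)$ all lie in one of these sets and outside the other.

Suppose that both signs occur. As $n\ge3$, the unit vectors $k$ for which $k^\perp$ meets both sets form a nonempty open set. It contains a column of some good $G\in SO(n)$. This gives an orthonormal pair in $\mathcal H_+\times\mathcal H_-$. Completing the pair to a matrix in $SO(n)$ and perturbing it to a good one gives a contradiction.

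If the sign is negative, the cone of $f$ contains $(1,Y)$ for a dense set of $Y>0$. Being open and convex, it contains $(1,Y)$ for all $Y>0$. This is impossible for an essential factor. So the sign is positive, and

$$b_f+\sum_{i=1}^n\pi_f(0,h_ih_i^{\mathrm T})=\deg f \tag{8}$$

for all good $G\in SO(n)$. For every other $G\in SO(n)$, lower semicontinuity gives "$\le$" in (8), and subadditivity gives "$\ge$". The terms are lower semicontinuous with constant sum, so each is continuous on $SO(n)$, and hence constant. Thus $\deg f=na_f+b_f$.

This equality passes to products, because $b_{fg}=b_f+b_g$, $a_{fg}\le a_f+a_g$ and $\deg fg\le na_{fg}+b_{fg}$. So it holds for $p$. It also holds for $y_0$ and $\det Y$, which proves the last assertion of Theorem 2. □

## 5. Proof of Theorem 3

The convex case is immediate. For the other case we follow the reduction from 3-SAT in [6], with a gap in $\mathcal D$ replacing the two-valued diagonal entries used there. The use of such gaps for semialgebraic constraints appears in [3].

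Since $\mathcal C$ is open and convex, $\mathcal D$ is the interior of its closure in the positive definite cone. If $\mathcal D$ is not convex, neither is this closure. Hence some segment has its endpoints in the closure and all its other points outside. Perturb the endpoints to rational matrices $X^0,X^1\in\mathcal D$. By compactness, there is a rational $\varepsilon>0$ such that no member of $\mathcal D$ is entrywise within $\varepsilon$ of

$$X^0+t(X^1-X^0),\qquad 0.1\le t\le0.9 .$$

Choose a rational affine function $\theta$ with $\theta(X^0)=0$ and $\theta(X^1)=1$. These data depend only on $L$.

Given a 3-SAT formula in $k$ variables, require each entry of

$$X_i-X^0-\theta(X_i)(X^1-X^0),\qquad i=1,\dots,k,$$

to lie in $(-\varepsilon,\varepsilon)$. Give the $i$th variable the value $\theta(X_i)$ and its negation the value $1-\theta(X_i)$. For each clause, require the three values to sum to more than $1/2$. These scalar inequalities define a diagonal $L_1$ in polynomial time.

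A satisfying assignment gives a solution with each $X_i\in\{X^0,X^1\}$. Conversely, in any solution each $\theta(X_i)$ is below $0.1$ or above $0.9$. Declare the variable true in the second case. A false clause would have sum less than $0.3$, so the formula is satisfied. □

## 6. Conclusion

An eigenvalue count determines when an LMI remains convex under matrix inversion. Apart from lower sets, balance is necessary and sufficient for the maps in (1) when $n\ge5$, and for the inequalities of output feedback design when $n\ge3$. For arbitrary LMIs with $n\ge3$, the same count on the essential factors characterizes rigid convexity.

Two questions remain. We have not decided whether Theorem 1(i) holds for $n=3$ and $n=4$; only Lemma 8 uses $n\ge5$. Also, rigidly convex sets need not be solution sets of LMIs [18]. Theorem 2 thus leaves open which balanced constraints, beyond those covered by the dualization lemma [19, 20], can be rewritten as LMIs in $X$.
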